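# How Many Pairs of Variables Must Be Measured Together to Determine a Causal Structure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Datasets with overlapping variables can rule out an edge between two variables that no dataset contains together. We ask how much of a causal structure can be settled in this way. The answer depends on the number $t$ of *ends*, the variables that belong to no minimal separating set. A structure on $n$ variables with bounded Markov blankets is determined, against all alternatives with latent variables, by datasets in which only $O(nt)$ pairs ever appear together. This bound is optimal in the worst case, and $o(n^2)$ pairs suffice exactly when $t=o(n)$. We give an algorithm that starts from a guess at the blankets and always returns the correct equivalence class. It uses $O(n(t+k))$ pairs when a bounded-degree guess is wrong at $k$ variables. Without a guess, a deterministic learner needs $\Omega(n^2)$ pairs even when $t=1$. For bounded-degree DAGs, however, a time order alone lets a randomized learner use $O(nt+n^{2-c})$ pairs, with $c>0$.

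## 1 INTRODUCTION

Many studies cannot record all of their variables on the same units. A survey may put a core of questions to everyone and rotate the rest. A laboratory panel holds only so many markers, and linking two registries may require special permission. In each case there is a price for bringing two variables into one dataset, and the investigator has some choice about where to pay it.

Danks (2003) showed that some pairs can be spared. If $X$ is independent of $Y$ given $S$, then $X$ is also independent, given $S$, of any variable with a directed path to $Y$ that avoids $S$. He proposed dividing the variables into small overlapping families to exploit this rule. His procedure, however, ends by checking the unresolved edges against complete data. We ask whether the complete data can be dispensed with, and how few pairs must then be measured.

Let $V$ be a set of $n$ variables. A *structure* is a directed acyclic graph whose vertices include $V$, the other vertices being latent. We reserve *DAG* for a structure without latent variables. We assume the Markov and Faithfulness conditions, no selection bias, and correct independence tests. We can therefore write $X\perp Y\mid S$ both for independence and for d-separation. Two structures are *equivalent* if they have the same independencies within $V$.

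To *measure* a dataset $D\subseteq V$ is to learn which independencies hold within $D$. A *design* is a collection of datasets, and its *cost* is the number of pairs of variables that share at least one dataset. A design *determines* a structure if every structure that yields the same measurements is equivalent to it. These rival structures are unrestricted: they may be dense and may have any number of latent variables. Our main questions are:

1. What is the least cost of determining a structure, and which variables must be brought together?
2. Can a design of about that cost be found from a fallible guess at the structure?

Any pair might have a hidden confounder of its own, so one could expect the cost to be quadratic. Section 3 shows that it can be linear, even for graphs of very large treewidth, and answers question 2 affirmatively. Section 4 considers a learner who has no guess. We begin, in section 2, with existing strategies.

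## 2 DESIGN STRATEGIES

One strategy is to accept the datasets as given and compute all of the structures consistent with them. Complete algorithms for this task are known (Tillman, *et al.*, 2008; Tillman & Spirtes, 2011; Triantafillou & Tsamardinos, 2015). Keret, *et al.* (2026) treat the undirected version, and Schkoda, *et al.* (2024) give conditions for excluding an edge between one unmeasured pair. This work does not say how to obtain a unique answer cheaply. In the simulations of Nair, *et al.* (2024), unique answers come mainly with heavy overlap. Mayo-Wilson (2014) proves that some causal facts cannot be learned from small studies at all.

A second strategy is to choose the datasets using an undirected graph that covers the true dependencies. Local results can then be merged correctly (Xie, *et al.*, 2006; Pellet & Elisseeff, 2008; Shah, *et al.*, 2025). But the undirected graph or decomposition is either assumed or learned from complete data. An assumed graph already asserts the absence of nearly every edge, which is what we want the measurements to establish.

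The closest precedent for our notion of cost is Lugosi, *et al.* (2021). They recover a connected partial correlation graph of bounded degree and bounded treewidth from $O(n\log^5 n)$ entries of a generic covariance matrix. Their method needs no guess, but it relies on the numerical values of the covariances. We use only independence facts, place no bound on treewidth, and allow latent variables. We know of no earlier subquadratic bound in that setting.

We will follow the second strategy, but make the datasets test and repair the undirected graph. Choo, *et al.* (2023) similarly use fallible advice, in the different problem of choosing interventions.

## 3 DETERMINING THE STRUCTURE

### 3.1 The Common Core Algorithm

The *blanket* $mb(X)$ is the set of $Y$ that are dependent on $X$ given $V\setminus\{X,Y\}$. This relation is symmetric, so it defines an undirected *blanket graph*. Call a pair *separable* if some subset of $V$ makes it independent. Call a variable an **end** if it belongs to no inclusion-minimal separating set of any pair, and let $t$ be the number of ends. Ends are closely related to the removable variables that Mokhtarian, *et al.* (2024) use for recursive learning from complete data.

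Our first result gives the causal meaning of ends and shows that they can be recognized locally. All proofs are in the Appendix.

**Theorem 1:** For any structure:

(i) Some equivalent maximal ancestral graph has the ends as exactly its childless variables.

(ii) If $Z$ is not an end, then there are $X,Y\in mb(Z)$ with a minimal separating set that contains $Z$ and lies within $mb(X)$.

(iii) A design that determines the structure puts every separable pair of ends in a common dataset. If all blankets have size at most $b$, its cost is therefore at least $t(t-1-b)/2$.

The ends must thus be measured with one another. They also suffice as a common core for all of the datasets. Roughly, an unsuspected dependence can be followed downstream until it shows up either locally or at an end.

A *guess* is any undirected graph $U$ on $V$. Write $N(X)$ for the neighbors of $X$ in $U$, $N[X]$ for $N(X)\cup\{X\}$, and $N^2[X]$ for the variables within distance two of $X$. For a set $K$, let $N[K]=\bigcup_{X\in K}N[X]$. Say that $X$ is *misguessed* if $mb(X)\not\subseteq N(X)$.

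**Common Core Algorithm:**

Input: A guess $U$.

Output: The equivalence class of the true structure.

1. Measure $N^2[Z]$ for every $Z$. Put $Z$ in the core $C$ unless this dataset shows $Z$ to belong to a minimal separating set. Set $K=\varnothing$.
2. For each $X\notin K$, measure $N^2[X]\cup C$. If some member of this dataset outside $N[X]$ is dependent on $X$ given $N(X)$, add $X$ to both $K$ and $C$. Repeat until nothing changes.
3. Measure $N[K]$. Set $D_X=N[K]$ for $X\in K$, and $D_X=N[X]$ otherwise.
4. Consider each pair $X,Y$. If $Y\notin D_X$, record $D_X\setminus\{X\}$ as its separating set. Otherwise search $D_X$ for a separating set, and declare the pair adjacent if there is none. Return the class with these adjacencies and separating sets.

**Theorem 2:** For every structure and every guess, the Common Core algorithm returns the correct equivalence class, and its final $K$ is the set of misguessed variables. If $U$ has degree at most $b$ and $k$ variables are misguessed, then the cost is at most
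$$n\,\bigl(t+(b+1)k+b^4\bigr).$$

A poor guess can therefore raise the cost, but it cannot produce a wrong answer. The core variables in step 2 can also be measured one at a time, so that no dataset except $N[K]$ has more than $b^2+2$ variables.

Taking the guess to be the true blanket graph gives a fixed design.

**Corollary 1:** Suppose that all blankets have size at most $b$, and compute $N^2[X]$ in the blanket graph. If $C$ contains all of the ends, then the design $\{N^2[X]\cup C: X\in V\}$ determines the structure. If $C$ omits more than $b^4+1$ ends, it does not. The least cost over all determining designs lies between $t(t-1-b)/2$ and $n(t+b^4)$. For fixed $b$, it is $o(n^2)$ if and only if $t=o(n)$.

It may seem wasteful to measure the ends with every other variable, when Theorem 1 only requires them to meet one another. In the worst case, however, no design does better by more than a constant factor.

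**Theorem 3:** There are constants $\Delta$ and $c>0$ with the following property. For all integers $r\ge2$ and $\ell\ge1$, some DAG of degree at most $\Delta$, with $n=(4\ell+1)r$ variables and $t=r+1$ ends, is determined by no design of cost less than $cnt$.

### 3.2 Sample Run of the Common Core Algorithm

Let the truth be the chain $X_1\to\cdots\to X_n$, and guess the corresponding undirected path. Each interior variable separates its two neighbors, so step 1 yields $C=\{X_1,X_n\}$. Every test in step 2 succeeds. The chain is thus determined with fewer than $6n$ pairs.

Now add a latent common cause of $X_i$ and $X_j$, where $i<j$ and both are far from each other and from the ends. The dataset $N^2[X_i]$ looks exactly as before. However, $X_i$ is now dependent on the core variable $X_n$ given its two neighbors. The algorithm reaches $K=\{X_{i-1},X_i,X_{j-1},X_j\}$, and one more dataset of eight variables settles the structure.

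The linear cost does not depend on the simplicity of a chain. Add any forward edges that keep the degree bounded, other than edges $X_i\to X_{i+2}$. There are still at most two ends, although the graph may now be an expander.

## 4 LEARNING WITHOUT A GUESS

A *learner* chooses each dataset in light of its earlier measurements and finally names an equivalence class. Its cost is that of the design it has used. The remaining question is:

3. What cost can a learner achieve with no guess at the blankets?

With no prior information, very little can be saved.

**Theorem 4:** There is a $c>0$ such that, for infinitely many $n$, some class of DAGs on $n$ variables, each with degree at most 6 and exactly one end, has these properties:

(i) Every deterministic learner that is correct on the class has cost at least $cn^2$ on some member.

(ii) For every randomized learner there is a member on which, with probability at least $1/2$, it either errs or has cost at least $cn^2/\log n$.

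By Corollary 1, each of these DAGs is determined by a design of linear cost. The difficulty lies entirely in finding that design.

Investigators often do have a *time order*: a linear order of $V$ in which causes precede their effects. Such an order excludes no adjacency, but it yields a polynomial saving.

**Theorem 5:** Fix $\Delta$. There is a randomized learner that, given a time order for a DAG of degree at most $\Delta$, always returns that DAG. With probability $1-o(1)$, its cost is
$$O\!\left(nt+n^{2-1/(2\Delta+6)}\log^2 n\right).$$

The learner grows a set of variables whose structure it knows. In each phase it measures one later variable against that whole set. This reveals which known variables are parents of the later variable's unknown ancestors. The learner then searches for those ancestors among candidates that it has narrowed down using earlier phases.

This learner assumes that there are no latent variables, but the Common Core algorithm can check its answer.

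**Corollary 2:** Fix $\Delta$. Given a time order, some learner is correct for every structure and meets the bound of Theorem 5 on DAGs of degree at most $\Delta$. Among learners that are correct for every structure compatible with the order, cost $o(n^2)$ is attainable on such DAGs if and only if $t=o(n)$.

## 5 CONCLUSION

For structures with bounded blankets, the number of ends decides whether overlapping datasets can leave almost all pairs unmeasured. When there are few ends, local datasets with a common core contain all of the independence information in the complete data. They also reveal whether the local neighborhoods were well chosen.

Two problems remain open. First, our results assume correct tests. A dependence carried to an end along a long path may be very weak, so saving pairs may require large samples. The tradeoff between the two resources is unknown.

Second, the bounds for learning without a guess are incomplete. We do not know whether a randomized learner with no time order can achieve $o(n^2)$ whenever $t=o(n)$. Nor do we know whether the second term in Theorem 5 can be made nearly linear.

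## Appendix

A *mixed graph* has directed and bidirected edges and no directed cycle. It stands for the structure in which each bidirected edge is replaced by a latent common parent. Its *moral graph* joins two vertices when some path between them has only colliders in its interior. Every variable counts as its own ancestor, and $An(\cdot)$ denotes ancestors. A *family* is a variable together with its parents. We use the following facts.

**(F1)** Every structure is equivalent to a *maximal ancestral graph* (MAG). This is a mixed graph on $V$ in which no edge has an arrowhead at an ancestor of its other endpoint, and every nonadjacent pair is separable (Richardson & Spirtes, 2002).

**(F2)** In a mixed graph, sets $A$ and $B$ are d-separated by $S$ iff $S$ separates them in the moral graph of the subgraph on $An(A\cup B\cup S)$ (Richardson, 2003). This has three consequences.

(a) Minimal separating sets for $X,Y$ lie in $An(\{X,Y\})$, because intersecting a separating set with that set preserves separation.

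(b) $X\perp Y\mid S$ holds for all $Y\notin S\cup\{X\}$ iff $S\supseteq mb(X)$, because $mb(X)$ is the neighborhood of $X$ in the full moral graph.

(c) A separable pair $X,Y$ is separated by a subset of $mb(X)$, namely the neighbors of $X$ in the moral graph on $An(\{X,Y\})$.

**(F3)** If $X\not\perp Z\mid S$ and $Z\to W$ with $W\notin S\cup\{X\}$, then $X\not\perp W\mid S$. This is the one-edge case of Danks (2003, Theorem 2): append the edge to a connecting walk.

**(F4)** A path $\langle X,\dots,Z,Y\rangle$ with at least three edges *discriminates* $Z$ if $X,Y$ are nonadjacent and every vertex between $X$ and $Z$ is both a collider and a parent of $Y$. Two MAGs are equivalent iff they agree on adjacencies, on unshielded colliders, and on the collider status of vertices discriminated by a path in both. The middle vertex of an unshielded triple, or a discriminated vertex, lies in every separating set for the endpoints if it is a noncollider, and in none if it is a collider. (See Zhang & Spirtes, 2005, section 1.2; the criterion is due to Spirtes and Richardson.) Hence the adjacencies, together with one separating set for each nonadjacent pair, fix the equivalence class.

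**(F5)** Changing $Z\to Y$ to $Z\leftrightarrow Y$ in a MAG yields an equivalent MAG if three conditions hold (Zhang & Spirtes, 2005, Lemma 1):

1. There is no other directed path from $Z$ to $Y$.
2. $X\to Z$ implies $X\to Y$, and $X\leftrightarrow Z$ implies $X\to Y$ or $X\leftrightarrow Y$.
3. No path $\langle X,\dots,Z,Y\rangle$ discriminates $Z$.

**Proof of Theorem 1:** Start from a MAG for the structure. Change directed edges to bidirected ones, one at a time, for as long as this yields an equivalent MAG. Call the result $M$. By (F2a), its childless variables are ends.

Suppose that $Z$ has a child in $M$, and let $Y$ be its first child in a topological order. Condition 1 of (F5) holds, so condition 2 or 3 fails. If condition 2 fails at $X$, then $X$ and $Y$ are nonadjacent, since (F1) would force an edge between them to have the required form. In either case, $Z$ is a noncollider on an unshielded triple or discriminating path with endpoints $X,Y\in mb(Z)$. By (F4), every separating set for $X,Y$ contains $Z$. By (F2c), some minimal one lies in $mb(X)$. This proves (i) and (ii).

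For (iii), let $X,Y$ be separable ends that share no dataset. Add $X\leftrightarrow Y$ to $M$. The pair becomes inseparable, so the new graph is not equivalent to $M$. But each dataset $D$ omits $X$ or $Y$, and the omitted variable is childless and so lies outside $An(D)$. By (F2), no measurement changes. Finally, each end is inseparable from at most $b$ others. ■

**Proof of Theorem 2:** By (F2b), every variable placed in $K$ is misguessed. For the converse, consider the end of step 2. Call $Z$ *bad* if there is an $X\notin K$ with
$$Z\notin N[X]\quad\text{and}\quad X\not\perp Z\mid N(X).$$
Suppose that bad variables exist. Let $Z$ be the last one in a topological order of the true MAG, with witness $X$.

Since $X$ passed its tests, $Z\notin N^2[X]\cup C$. In particular $Z\notin K$, and $Z$ belongs to a minimal separating set. By (F2a), $Z$ has a child $W$.

- If $W\notin N(Z)$, then $W$ is bad with witness $Z$, because adjacent variables are dependent given any set.
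- If $W\in N(Z)$, then $W\notin N[X]$, because $Z\notin N^2[X]$. By (F3), $W$ is bad with witness $X$.

Both cases contradict the choice of $Z$. So no variable is bad, and by (F2b) no variable outside $K$ is misguessed.

If $Y\in mb(X)\setminus N(X)$, then by symmetry both $X$ and $Y$ are misguessed. Thus $mb(X)\subseteq D_X$ for every $X$. By (F2b) and (F2c), step 4 finds the true adjacencies and valid separating sets. By (F4), its output is correct.

For the cost, let $T$ be the set of ends and let $Z\notin T\cup N[K]$. Neither $Z$ nor any neighbor of $Z$ is misguessed. The variables in Theorem 1(ii) therefore lie in $N^2[Z]$, and so $Z\notin C$. Hence every measured pair either meets $T\cup N[K]$ or is within distance four in $U$. There are at most $n(t+(b+1)k)$ pairs of the first kind and $nb^4$ of the second. ■

**Proof of Corollary 1:** With the true blanket graph as its guess, the algorithm finds $C=T$ and $K=\varnothing$. It measures only subsets of the sets $N^2[X]\cup T$. Any rival that agrees on these datasets produces the same run, and so is equivalent by Theorem 2.

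If a core omits more than $b^4+1$ ends, then two omitted ends are at distance greater than four. They are separable and share no dataset, so Theorem 1(iii) applies. The cost bounds follow from Theorems 1(iii) and 2. ■

**Proof of Theorem 3:** Let $p=r\ell$. Take a graph $E$ on $p$ vertices with degree at most $d$, in which at least $\eta|J|$ edges leave every set $J$ of at most $p/2$ vertices. Such expanders exist for absolute constants $d,\eta>0$ (see Hoory, *et al.*, 2006).

For a set $S$ of vertices of $E$, let $cut(S)$ consist of $S$ and all components of $E-S$ with at most $p/2$ vertices. This set is monotone in $S$. Counting the edges into $S$ gives $|cut(S)|\le(1+d/\eta)|S|$. Any two vertices outside $cut(S)$ are connected in $E-S$.

*Construction.* Begin with a directed path on positions $1,\dots,3p+r$. Place the vertices of $E$ at positions $3,6,\dots,3p$, and direct the edges of $E$ forward. Add $r$ *rows*, each a directed path on $\ell$ new variables. Make position $3p+i$ a parent of the first variable of row $i$. Finally, choose a bijection $u$ from the row variables to the vertices of $E$, and add each edge $u(R)\to R$. Call this DAG $G$. Its degree is at most $d+3$.

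The last variable of each row is childless, and position 1 can be made childless by (F5). Every other variable has a parent and a child that are nonadjacent, and so is not an end. Thus $t=r+1$.

*Lower bound.* Fix a determining design. Let $Q_j$ be the set of vertices of $E$ that share a dataset with some variable of row $j$. The cost is at least $\sum_j|Q_j|$.

Take $R$ in row $i$ and $R'$ in row $j\ne i$. Adding $R\leftrightarrow R'$ gives an inequivalent structure. So some dataset $D$ contains an independence $X\perp Y\mid S$ of $G$ that the new edge destroys. By (F2), both $R$ and $R'$ lie in $\Gamma=An(\{X,Y\}\cup S)$. Hence $D$ meets both rows, and $\Gamma$ contains all of $E$. In particular, $S\cap E\subseteq Q_i\cap Q_j$.

In the moral graph on $\Gamma$, the new edge adds links only between the families of $R$ and $R'$. These families are already cliques, containing $u(R)$ and $u(R')$ respectively. If both of those vertices were outside $cut(S\cap E)$, every new link avoiding $S$ could be bypassed through $E-S$, and the independence would survive. By monotonicity, then,
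$$u(R)\in cut(Q_j)\quad\text{or}\quad u(R')\in cut(Q_i).$$
Counting the pairs $\{R,R'\}$ gives
$$\ell^2\binom r2\le \ell\sum_j|cut(Q_j)|\le \ell\,(1+d/\eta)\sum_j|Q_j|.$$
Since $n\le5p$ and $t\le3(r-1)$, the cost is at least $nt/(30(1+d/\eta))$. ■

**Proof of Theorem 4:** Take a complete binary tree with $m=2^{h+1}-1$ nodes, where $m$ is large. Place a *couple* of variables at each node. Both variables at a node are parents of both variables at each child node. Join the root couple by an edge. Give each leaf couple a new common child, and link these children in a directed path.

There are $n=(5m+1)/2$ variables, and the degree is at most 6. Every variable except the last on the path is a noncollider on some unshielded triple, so $t=1$. The class consists of all *labelings* of the $2m$ tree positions by variable names. The names on the path are fixed.

We will disclose the labels on a set of *exposed* nodes that is closed under descent and omits the root. The other nodes, and their variables, are *hidden*.

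**Lemma 4.1:** Suppose that two labelings agree on the exposed nodes, and that in neither does $D$ contain a hidden couple. Then they yield the same measurement on $D$.

**Proof:** Fix $X,Y,S$ within $D$, and consider the moral graph on $\Gamma=An(\{X,Y\}\cup S)$. Hidden variables have only hidden ancestors. So the non-hidden part of this graph is the same for both labelings.

Let $H$ be the set of hidden variables in $\Gamma\setminus S$. Every hidden couple has a member outside $S$. Thus each member of $H$ below the root has a parent in $H$, and $H$ is connected. For the same reason, a non-hidden vertex has a moral neighbor in $H$ exactly when it, or one of its children in $\Gamma$, has hidden parents. That condition does not depend on the labeling. Deleting $S$ and contracting $H$ therefore gives the same graph in both cases, and (F2) applies. *End of proof of Lemma 4.1*

Suppose that the cost is at most $q$. Call a variable *heavy* once it has been paired with at least $m/8$ others. At most $16q/m$ variables become heavy.

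(i) Let $q=m^2/64$. Before answering a dataset, an adversary considers in turn each hidden variable that the dataset makes heavy. It couples that variable with a hidden variable that shared no *earlier* dataset with it, and exposes the couple at an unused leaf. This is always possible: at most $m/4$ leaves are used, and at least $m$ variables stay hidden.

Each remaining hidden variable has been paired with fewer than $m/8$ others. By Dirac's theorem, the hidden variables can be divided into couples that have never shared a dataset. The adversary places these couples on the hidden nodes arbitrarily and answers accordingly. By Lemma 4.1, every such placement agrees with all answers given so far. Placements with different couples at the root are inequivalent, so the learner errs on one of them.

(ii) Choose the labeling uniformly, fix the learner's random choices, and halt it before its cost exceeds $q=m^2/(800(h+1))$. Before answering a dataset, process its new pairs one at a time. If a pair is a hidden couple, or a hidden variable becomes heavy, expose that node and everything below it. Stop if more than $m/2$ nodes are exposed.

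Until then, Lemma 4.1 shows that the measurements add nothing to the disclosures. The hidden labeling is therefore uniform among those in which no processed pair is a couple.

A new hidden pair $\{x,y\}$ is a couple with probability at most $4/m$. To see this, take a possible labeling in which it is one. At least $m/4-1$ other hidden couples contain no variable already paired with $x$ or $y$. Swapping $y$ with a member of any of them gives another possible labeling, from which the original can be recovered.

The expected number of exposure events is thus at most $4q/m+16q/m$. By symmetry, each occurs at a uniformly random hidden node. The subtree sizes sum to at most $m(h+1)$, so each event exposes at most $2(h+1)$ nodes in expectation. The expected total is at most $40q(h+1)/m=m/20$.

By Markov's inequality, more than $m/2$ nodes are exposed with probability at most $1/10$. Otherwise the root couple is still uniform among at least $m/2$ couples. So the learner succeeds within its budget with probability at most $1/10+2/m<1/2$. Averaging gives the required member of the class. ■

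**Proof of Theorem 5:** Constants may depend on $\Delta$. Put
$$\delta=n^{-1/(2\Delta+6)},\qquad h=\lceil3\delta^{-1}\ln n\rceil,\qquad L=\kappa\,\delta^{-(\Delta+1)}\sqrt n\,\ln n,$$
where $\kappa$ is a large constant.

For a set $A$ closed under ancestors and a variable $Z\notin A$, let $B(Z)=An(Z)\setminus A$. Let $F(Z)$ be the set of members of $A$ with a child in $B(Z)$. Write $mb_A(u)$ for the neighbors of $u$ in the moral graph on $A$, and $pa(u)$ for its parents. We use three tests.

- **(T1)** A variable $u\in A$ lies in $F(Z)$ iff $u\not\perp Z\mid mb_A(u)$. A child in $B(Z)$ gives an open directed path. If there is no such child, adding $B(Z)$ to $A$ gives $u$ no new moral neighbor.
- **(T2)** A variable $Z$ outside the family of $u$ descends from $u$ iff $u\not\perp Z\mid pa(u)$.
- **(T3)** If $P$ contains $pa(Z)$ and no descendant of $Z$, then $v\in P$ is a parent of $Z$ iff $v\not\perp Z\mid P\setminus\{v\}$.

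The last two follow from the Markov and Faithfulness conditions.

*Preparation.* Form $Q$ by including each variable independently with probability $\delta$. Measure $Q\cup\{Z\}$ for every $Z$. Let $R$ be the set of variables whose families lie in $Q$. A variable $u\in Q$ is in $R$ iff its predecessors in $Q$ separate it from each of its other predecessors. So the learner knows $R$ and, by (T3) and (T2), the descendants of each member of $R$.

Go through $V$ in time order. Let $B^\circ(Z)$ be the set of ancestors of $Z$ that are not ancestors of an earlier *checkpoint*, and make $Z$ a checkpoint if $|B^\circ(Z)\cap R|\ge\sqrt n$. The learner can evaluate this condition. The checkpoints have disjoint sets $B^\circ$, so there are at most $\sqrt n$ of them. Moreover, $B^\circ(Z)\setminus\{Z\}$ is covered by the sets $B^\circ(v)$ for those parents $v$ that are not checkpoints. Hence $|B^\circ(Z)\cap R|\le1+\Delta\sqrt n$ for every $Z$.

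With probability $1-o(1)$, the following three events hold.

- **(E1)** $|Q|\le2\delta n$.
- **(E2)** If some directed path from $v$ to $Z$ has at least $h$ interior vertices, then some directed path from $v$ to $Z$ has an interior vertex in $Q$.
- **(E3)** $|B^\circ(Z)|\le L$ for every $Z$.

(E1) is a Chernoff bound. For (E2), fix one long path for each pair; the failure probability is at most $n^2e^{-\delta h}\le1/n$.

For (E3), each $B^\circ(Z)$ has the form $An(Z)\setminus An(J)$ with $|J|\le\sqrt n$. There are at most $n(n+1)^{\sqrt n}$ such sets, and this collection does not depend on $Q$. A set with more than $L$ members has at least $L/(\Delta+1)^2$ members whose families are pairwise disjoint. These fall in $R$ independently, each with probability at least $\delta^{\Delta+1}$. By a Chernoff bound, the chance that at most $1+\Delta\sqrt n$ do so is at most $\exp(-\kappa\sqrt n\ln n/(8(\Delta+1)^2))$. A union bound gives (E3).

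*Probes.* The learner runs one phase for each *probe*. The first probes are the checkpoints and the members of $Q$, taken together in time order. Let $A$ denote the set of ancestors of the probes used so far. Once the first probes are exhausted, the next probe is the latest variable outside $A$, until $A=V$. Each of these later probes is childless, and so is an end. There are thus at most $|Q|+\sqrt n+t$ phases.

Between phases, the learner knows the DAG on $A$ and the descendants of every previous probe. For each $Z\notin A$, it knows whether $Z$ has an ancestor in $A$ and, if so, knows one.

*Pointers.* A variable $Z\notin A$ becomes *active* when it has an ancestor in $A$ and all members of $Q$ earlier than $Z$ lie in $A$. It then receives a pointer $w(Z)$. This is its latest proper ancestor in $Q$ if it has one, and its known ancestor in $A$ otherwise.

Before each phase, the pointers are advanced using (T2). While $w(Z)$ has a child in $A$ that is an ancestor of $Z$, the pointer moves to such a child. When it stops, $w(Z)\in F(Z)$.

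No directed path from the initial pointer to $Z$ has an interior vertex in $Q$. By (E2), each pointer therefore takes at most $h$ values during the whole run. Advancing the pointers costs $O(nh)$ pairs in total.

*A phase.* Let $\lambda$ be the probe, and put $B=B(\lambda)$ and $F=F(\lambda)$. All earlier checkpoints lie in $A$, so $B\subseteq B^\circ(\lambda)$ and $|B|\le L$. Find $F$ by (T1).

Call $Z$ *fresh* if it has no ancestor in $A$ and either equals $\lambda$ or is marginally dependent on $\lambda$. Let $W$ consist of the fresh variables and the active variables whose pointers lie in $F$. Then $B\subseteq W$. Indeed, a member $Z$ of $B$ with no ancestor in $A$ is fresh. Any other member is active, with $w(Z)\in F(Z)\subseteq F$.

Go through $W$ in time order as far as $\lambda$. Let $P$ be $F$ together with the members of $B$ found so far. For the current $Z\ne\lambda$, we claim that
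$$Z\in B\iff Z\not\perp\lambda\mid P.$$
Let $B'$ be the set of members of $B$ that are not earlier than $Z$. Every parent of a member of $B'$ lies in $B'\cup P$, and no member of $P$ descends from $B'$. If $Z\in B$, then a directed path from $Z$ to $\lambda$ stays in $B'$ and is open. If $Z\notin B$, then $Z$ precedes all of $B'$, so it does not descend from $B'$ either. In the moral graph on $An(\{Z,\lambda\}\cup P)$, all outside neighbors of $B'$ then lie in $P$. This proves the claim.

Each member of $B$, including $\lambda$, has its parents identified by (T3) when it is reached. Next, use (T2) to find the descendants of $\lambda$, and to find an ancestor in $B$ for each fresh variable outside $B$. These are exactly the remaining variables that acquire their first ancestor in $A$ when $B$ is added. Adding $B$ to $A$ completes the phase. The events (E1)–(E3) affect only the cost, so the final DAG is always correct.

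*Cost.* Pairs within distance two in the blanket graph number $O(n)$ overall. Apart from these, a phase uses $O(n)$ pairs that meet the family of $\lambda$. It uses $O(L|W|)$ further pairs, since $|P|\le(\Delta+1)|B|$ and $|B|\le\min(L,|W|)$.

A variable is fresh at most once. A variable lies in $F$ in at most $\Delta$ phases, because each such phase adds one of its children to $A$. As each pointer takes at most $h$ values, the sizes of the sets $W$ sum to at most $n(1+\Delta h)$. Including the preparation, the cost is
$$O\bigl(n(\delta n+\sqrt n+t)+nhL\bigr)=O\bigl(nt+\delta n^2\log^2n\bigr),$$
where we have used $\delta^{-(\Delta+3)}=\sqrt n$. ■

**Proof of Corollary 2:** Run the learner of Theorem 5, abandoning it if its measurements fit no DAG of degree at most $\Delta$ with the given order. Then run the Common Core algorithm. Its guess is the moral graph of the output, or the empty graph if there is no output. The result is always correct, by Theorem 2. On a DAG of degree at most $\Delta$, the guess is exact, and the second stage costs $O(nt)$.

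For the converse, the rivals in the proof of Theorem 1(iii) have no directed edges beyond those of the true DAG. They are therefore compatible with its time order. A learner that is always correct must distinguish them from the truth, and so must pay at least $t(t-1-b)/2$, with $b\le\Delta^2$. ■
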